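# Robust convex optimization: A square-root barrier and the optimality of affine decision rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how conservative a polynomial-time safe approximation of a robust polyhedral convex constraint must be, as a power of the number $L$ of uncertain parameters. The uncertainty set is an intersection of centered ellipsoids or slabs, and conservativeness is the factor by which this set must be inflated. We show that affine decision rules, and the Reformulation-Perspectification-Technique without any semidefinite constraint, achieve the factor $\sqrt L$ up to logarithms of the problem size. Our main result is that this exponent is optimal. Under the randomized Exponential Time Hypothesis, no polynomial-time method achieves $L^{1/2-\epsilon}$, even for a sum of maxima of linear functions over a box with symmetric linear side constraints. The hard instances have size quasi-polynomial in $L$. For a box without side constraints, we prove the weaker lower bound $L^{1/3-\epsilon}$ in the same setting.

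**Keywords** Robust optimization · Affine decision rules · Safe approximation · Hardness of approximation

**Mathematics Subject Classification** 90C17 · 90C60 · 68Q17

## 1 Introduction

We study the robust constraint

$$h(A(x)z+b(x))\le 0,\qquad \forall z\in\mathcal Z, \tag{1}$$

where $h$ is closed and convex, $A$ and $b$ are affine, and $\mathcal Z\subseteq\mathbb R^L$ is compact, convex and symmetric about the origin. Checking (1) is hard, so one replaces it by a tractable test. Following Ben-Tal et al. [3], we call a test *$\vartheta$-tight* if it accepts only points that satisfy (1), and accepts every point that satisfies (1) for the inflated set $\vartheta\mathcal Z$.

Bertsimas, den Hertog, Pauphilet and Zhen [5] derive many such tests from one construction, the Reformulation-Perspectification-Technique (RPT). They obtain a hierarchy $\Theta_1\supseteq\Theta_2\supseteq\Theta_3$ of lifted uncertainty sets, to which a linear matrix inequality (LMI) can be added. They ask what guarantee each level provides, and whether the LMI is worth its cost. Related strengthenings are studied in [6, 26]. Behind both questions lies a more basic one: can any tractable method be substantially less conservative than the first level?

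Earlier results answer this only under sign restrictions or in an oracle model. For two-stage covering problems, Bertsimas and Goyal [7] prove a square-root guarantee for affine decision rules. El Housni and Goyal [11] show that, for covering problems with budget uncertainty, these rules match the known hardness of approximation. When the constraint is accessible only through an oracle, the best factor for a box or a zonotope is of order $\sqrt{L/\log L}$; see Khot and Naor [17] and Eisenbrand et al. [10].

An oracle bound does not apply to methods that, like RPT, read the description of $h$. For matrix norms, for example, such access leads to polynomially better factors [13]. The computational lower bounds for those norms [8] are subpolynomial in the input size and do not identify the exponent of the dimension.

In this paper, we determine the exponent for polyhedral functions $h$ and for the following uncertainty sets.

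**Assumption 1** $\mathcal Z=\{z\in\mathbb R^L\mid z^\top Q_kz\le1,\ k\in[K]\}$, where $Q_k\succeq0$ and $\sum_kQ_k\succ0$.

This class contains boxes, ellipsoids, their intersections, and all symmetric polytopes given by their inequalities.

We first show that $\Theta_2$ is $\sqrt L$-tight up to logarithmic factors (Theorem 1). When $\mathcal Z$ is a polytope, $\Theta_2$ coincides with $\Theta_1$. We then show that, under the randomized Exponential Time Hypothesis, no polynomial-time test is $L^{1/2-\epsilon}$-tight, even for polytopes (Theorem 2). Hence, on this class, neither the LMI nor any other tractable strengthening improves the worst-case exponent. The hard instances have size $\exp((\ln L)^{O(1)})$, so on them the two bounds agree up to a factor $L^{\epsilon+o(1)}$.

The lower bound combines standard tools from probabilistically checkable proofs with a cancellation argument. We show that the local views of a false proof overlap essentially only along algebraic hypersurfaces. The probability that the span of $j$ random vectors lies in such a set is, to high order, a combination of geometric sequences in $j$ with known ratios. Richardson extrapolation removes these sequences, and the side constraints of $\mathcal Z$ force every scenario to perform this cancellation.

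Sect. 2 proves the guarantee and Sect. 3 the matching lower bound. Sect. 4 treats the box, and Sect. 5 concludes. Two auxiliary lemmas are proved in Appendix A.

### 1.1 Examples

**Sum-of-max constraints.** The constraint

$$\sum_k\max_{i\in I_k}a_i^\top z\le t,\qquad\forall z\in\mathcal Z, \tag{2}$$

is a basic case of (1); see [5, 12]. Our lower bounds hold for (2), with $t$ as the only decision variable.

**Two-stage constraints.** Here, for every $z\in\mathcal Z$ there must be a recourse decision $y$ with $Wy\ge A(x)z+b(x)$. An affine decision rule [4] restricts $y$ to be affine in $z$. Our guarantee needs no sign conditions on $W$, $A$ or $b$. Since (2) is a two-stage constraint, our lower bounds apply as well.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The field with $q$ elements is $\mathbb F_q$. All subspaces and hyperplanes over $\mathbb F_q$ are linear.

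We often use the Schwartz–Zippel bound: a nonzero polynomial of degree at most $d$, with coefficients in $\mathbb F_q$ or an extension field, vanishes on at most a fraction $d/q$ of $\mathbb F_q^n$. In particular, a polynomial of degree less than $q$ that vanishes on a subspace restricts to the zero polynomial there.

## 2 A guarantee for the reformulation-perspectification approach

### 2.1 Affine decision rules

We first show that an arbitrary recourse decision can be replaced by an affine one.

**Proposition 1** (Affine Recourse) *Let Assumption 1 hold, and let $\mathcal P\subseteq\mathbb R^L\times\mathbb R^n$ be convex. Put $N=L+n+1$ and*

$$\vartheta=12\sqrt{L\,\ln(2N)\,\ln(17K)}. \tag{3}$$

*Suppose that for every $z\in\vartheta\mathcal Z$ there is a $y$ with $(z,y)\in\mathcal P$. Then there is an affine map $y(\cdot)$ with $(z,y(z))\in\mathcal P$ for all $z\in\mathcal Z$.*

The proof samples scenarios as in Nemirovski et al. [19] and keeps the linear part of the recourse decision. The latter operation is the Rademacher projection of Banach space theory [20].

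**Proof** Maximize $\det\Sigma$ over $\Sigma\succ0$ subject to $\mathrm{Tr}(Q_k\Sigma)\le1$ for all $k$. Change coordinates so that the maximizer is $I$. For $z\in\mathcal Z$ and $0\le\tau<1$, the matrix $(1-\tau)I+\tau zz^\top$ is feasible. Differentiating its determinant at $\tau=0$ gives $\|z\|^2\le L$.

Let $\varepsilon$ be uniform on $\{-1,1\}^L$. For a unit vector $\theta$, the even moments of $\theta^\top\varepsilon$ are at most those of a standard Gaussian. Since $\mathrm{Tr}\,Q_k\le1$, convexity gives $\mathbb E\exp(\varepsilon^\top Q_k\varepsilon/4)\le\sqrt2$. With $\kappa=2\sqrt{\ln(17K)}$, it follows that

$$\mathbb P(\varepsilon\notin\kappa\mathcal Z)\le\sqrt2/17<1/12.$$

Let $\xi=\varepsilon$ if $\varepsilon\in\kappa\mathcal Z$, and $\xi=0$ otherwise. Then $\xi$ is symmetric. By Cauchy–Schwarz and $\mathbb E(\theta^\top\varepsilon)^4\le3$, we have $S:=\mathbb E\,\xi\xi^\top\succeq I/2$.

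Put $t=\sqrt{2\ln(2N)}$ and $\rho=4t\sqrt L$, so that $\rho\kappa\le\vartheta$. For each value of $\xi$, choose a point $p(\xi)\in\mathcal P$ with first component $\rho\xi$.

Among the vectors $(1,p(\xi))\in\mathbb R^N$, choose a maximum-volume basis of their span. By Cramer's rule, every other such vector has coefficients in $[-1,1]$ in this basis. Denote the corresponding values of $\xi$ by $\xi_1,\dots,\xi_N$, repeating some if necessary. Define

$$\bar p=\tfrac12\mathbb E\,p(\xi)+\tfrac1{4N}\sum_{i\in[N]}\big(p(\xi_i)+p(-\xi_i)\big),\qquad
\hat p(z)=\bar p+\tfrac1\rho\,\mathbb E\big[p(\xi)\,\xi^\top S^{-1}z\big].$$

The map $\hat p$ is affine, and its first component is $z$.

Let $\ell$ be an affine function that is nonnegative at all points $p(\xi)$. Let $\mu$ and $U$ be the mean and the maximum of $\ell(p(\xi))$. The choice of basis gives $U\le\sum_i\ell(p(\xi_i))$, so $\ell(\bar p)\ge\mu/2+U/(4N)$. For a unit vector $\theta$, Hoeffding's inequality yields

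$$\mathbb E\big[\ell(p(\xi))\,|\theta^\top\xi|\big]\le t\mu+U\int_t^\infty2e^{-u^2/2}\,du\le t\mu+\frac{U}{tN}\le2t\,\ell(\bar p).$$

For $z\in\mathcal Z$ we have $\|S^{-1}z\|\le2\sqrt L$. Using $\mathbb E\,\xi=0$, we obtain

$$\ell(\hat p(z))\ge\ell(\bar p)\big(1-4t\sqrt L/\rho\big)=0.$$

By separation, $\hat p(z)$ lies in the convex hull of the points $p(\xi)$, and hence in $\mathcal P$. □

### 2.2 Tightness of the safe approximation

**Assumption 2** $h(y)=\sup\{w^\top y\mid Fw\le f\}$, where the polyhedron is nonempty and is given by $J_0$ inequalities.

Any proper function representable by a linear program takes this form, by duality, after constants are appended to its argument. The approximation of [5] is then

$$\mathrm{Tr}(A(x)^\top V)+b(x)^\top w\le0,\qquad\forall(w,z,V)\in\Theta_2, \tag{4}$$

$$\Theta_2=\left\{(w,z,V)\ \middle|\ Fw\le f,\ z\in\mathcal Z,\ \ f_jz-V^\top F^\top e_j\in(f_j-e_j^\top Fw)\mathcal Z,\ j\in[J_0]\right\}.$$

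It is safe, because $V=wz^\top$ is allowed.

**Theorem 1** (Square-Root Guarantee) *Under Assumptions 1 and 2, the approximation (4) is $\vartheta$-tight, with $\vartheta$ given by (3) and $N=L+J_0+1$.*

**Proof** Suppose that $x$ satisfies (1) on $\vartheta\mathcal Z$, and write $A=A(x)$ and $b=b(x)$. By linear duality, each $z\in\vartheta\mathcal Z$ admits $\lambda\ge0$ with $F^\top\lambda=Az+b$ and $f^\top\lambda\le0$. Proposition 1 gives an affine solution $\lambda(z)=\lambda^0+\Lambda z$ on $\mathcal Z$. Since $\mathcal Z$ has interior points, $F^\top\lambda^0=b$ and $F^\top\Lambda=A$.

Take $(w,z,V)\in\Theta_2$. Write $f_jz-V^\top F^\top e_j=\sigma_jz^j$, where $\sigma_j=f_j-e_j^\top Fw\ge0$ and $z^j\in\mathcal Z$. Then

$$0\le\sum_j\sigma_j\lambda_j(z^j)=f^\top\lambda(z)-b^\top w-\mathrm{Tr}(A^\top V).$$

As $f^\top\lambda(z)\le0$, this proves (4). □

## 3 A matching lower bound

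We use the randomized Exponential Time Hypothesis, in the form given by the sparsification lemma [14].

**Assumption 3** No bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$.

**Theorem 2** (Square-Root Barrier) *Let Assumption 3 hold. For every $\epsilon\in(0,1/2)$ there is a constant $c$ such that no randomized polynomial-time algorithm approximates*

$$\mathrm{OPT}=\max\Big\{\sum_k\max_{i\in I_k}a_i^\top z\ \Big|\ \|z\|_\infty\le1,\ |d_j^\top z|\le1\ \ \forall j\Big\} \tag{5}$$

*within a factor $L^{1/2-\epsilon}$ on all rational instances of encoding length at most $\exp((\ln L)^c)$.*

A $\vartheta$-tight test for (2) rejects $t<\mathrm{OPT}$ and accepts $t\ge\vartheta\,\mathrm{OPT}$. Hence, no polynomial-time test is $L^{1/2-\epsilon}$-tight on these instances. By Theorem 1, the linear program obtained from $\Theta_1$ is $L^{1/2}(\ln L)^{O(1)}$-tight on all of them.

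As in [1], we use a reduction of subexponential size. It has four steps.

- **Step 1.** Encode assignments by polynomials, and define local views called labels.
- **Step 2.** Show that, for an unsatisfiable formula, labels overlap essentially only on hypersurfaces.
- **Step 3.** Represent labels by vectors, so that a genuine polynomial gives a vector nearly orthogonal to every hypersurface contribution.
- **Step 4.** Reduce the dimension, and impose this near-orthogonality in $\mathcal Z$.

**Parameters.** Fix an integer $C\ge3$ with $1/C<\epsilon$. Fix an integer $r\ge\max\{C+1,\kappa_C\}$, where $\kappa_C$ is the constant of Lemma 4 below, which depends only on $C$. Put

$$R=5r(2C+5)+1,\qquad D=10R+10.$$

Given a formula with $n$ clauses, let $M$ be the power of two in $[3n,6n)$. Choose a prime $q$ with $\ln q=\Theta(M^{1/(2D^2)})$, and put

$$B=q^r,\qquad\eta=B^{-2C-5},\qquad d_0=\lfloor(3M)^{1/D}\rfloor+1,\qquad d=Dd_0.$$

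Let $s$ be the least integer with $2^s>q^{D+1}/\eta$, and put $\Delta=sd$.

All estimates are for $M\to\infty$ with $C,r,R,D$ fixed. We have $s=O(\ln q)$. Every polynomial in $M$ is $(\ln q)^{O(1)}$, and hence $q^{o(1)}$.

### 3.1 Step 1: From formulas to labels

Let $E=\mathbb F_q^D$. The next lemma is a standard arithmetization in the style of [2, 21]. It is proved in Appendix A.

**Lemma 1** (Algebraic Tests) *There is an extension $\mathbb K$ of $\mathbb F_q$ of degree $O(\ln^2M)$ with the following property. For each $t\in\mathbb F_q$ there is an efficiently computable test that reads a polynomial $P:E\to\mathbb K$ at seven points, which depend only on $t$ and $M$, such that:*

*a) if the formula is satisfiable, some $P$ of degree at most $d$ passes all tests;*

*b) otherwise, every $P$ of degree at most $d$ passes $O(M)$ tests.*

From now on, $P$ denotes a polynomial $E\to\mathbb K$ of degree at most $d$. Its *jet* $J_yP$ is the list of its partial derivatives of order less than $s$ at $y$.

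For each hyperplane $H$, fix coordinates on $E$ in which $H=\{y_1=0\}$. A *label* is a pair $a=(H_a,P_a)$, where $H_a$ is a hyperplane and $P_a$ has degree less than $s$ in the corresponding coordinate $y_1$. Deleting the higher powers of $y_1$ from any $P$ gives *the label of $P$ on $H$*. It has the same jets as $P$ at all points of $H$.

A *hypersurface* of $H$ is the zero set of a nonzero $\mathbb F_q$-polynomial on $H$ of degree at most $\Delta$. The empty set is allowed. Counting coefficients shows that the number $T$ of pairs $(a,X)$, with $X$ a hypersurface of $H_a$, satisfies

$$\ln T=O\big((sd^{D-1}\ln^2M+\Delta^{D-1})\ln q\big)=O\big(M^{1-1/(2D)}\big). \tag{6}$$

A random *question* $\omega$ consists of $R$ independent uniform tests and a hyperplane chosen uniformly among those containing all points read by these tests. Let $\pi_\omega$ be its probability. Each fixed hyperplane occurs with probability at most

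$$\beta=q^{7R+1-D}=q^{-3R-9}.$$

Let $I_\omega$ be the set of labels on the hyperplane of $\omega$ that pass its tests. If some $I_\omega$ is empty, the formula is unsatisfiable, so we assume otherwise.

A *labeling* selects one $a_\omega\in I_\omega$ for every $\omega$. Given a labeling, $a$ and $a'$ denote the labels of two independent random questions. We write $a\sim a'$ if $H_a\ne H_{a'}$ and $P_a=P_{a'}$ on $H_a\cap H_{a'}$.

**Lemma 2** (Rare Agreement) *If the formula is unsatisfiable, every labeling satisfies $\mathbb P(a\sim a')\le q^{-R+o(1)}$.*

The proof, in Appendix A, follows the transitivity argument of Raz and Safra [22].

### 3.2 Step 2: Labels overlap on hypersurfaces

Fix a labeling. Call a jet $\sigma$ *heavy at $y$* if $\mathbb P(y\in H_{a'},\ J_yP_{a'}=\sigma)\ge\eta$. At most $1/\eta$ jets are heavy at any point. Call $y\in H_a$ *heavy for $a$* if $J_yP_a$ is heavy at $y$.

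**Lemma 3** (Heavy Points) *Suppose that the formula is unsatisfiable. For every labeling, there are hypersurfaces $X_a\subset H_a$ such that, for $y$ uniform in $H_a$,*

$$\mathbb P(y\text{ is heavy for }a,\ y\notin X_a)\le2\eta.$$

The use of differential equations below comes from the analysis of multiplicity codes [15, 18].

**Proof** Call $a$ *bad* if, for every hypersurface $X$ of $H_a$, the heavy points outside $X$ make up more than a fraction $\eta$ of $H_a$. It suffices to show that $\delta:=\mathbb P(a\text{ is bad})\le\eta$.

*Interpolation.* Fix $v_1,\dots,v_R\in E$, and let $\gamma(t)=\sum_{i\in[R]}t^iv_i$. Consider the derivatives of orders $0,\dots,s-1$, at $\tau=t$, of

$$\tau\mapsto P(y+\gamma(\tau)-\gamma(t)).$$

By the chain rule, they form a vector $Y(t,J_yP)\in\mathbb K^s$. The map $Y$ is linear in the jet and has degree at most $sR$ in $t$.

There are at most $q^{D+1}/\eta<2^s$ pairs $(t,\sigma)$ with $\sigma$ heavy at some point. Hence, some nonzero multilinear polynomial $\Gamma_0(Y_0,\dots,Y_{s-1})$ over $\mathbb K$ vanishes at $Y(t,\sigma)$ for all these pairs. Obtain $\Gamma_{k+1}$ from $\Gamma_k$ by differentiating in the variable of largest index that occurs in it. After at most $s$ steps, we reach a nonzero constant. We fix one such sequence for each $\gamma$.

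*A short list.* Let $a$ be bad, and suppose that all $v_i$ lie in $H_a$. On $\mathbb F_q\times H_a$, define

$$G_k(t,y)=\Gamma_k(Y(t,J_yP_a)).$$

These polynomials have degree at most $\Delta$ in $y$ and at most $s^2R$ in $t$.

For each $t$, the polynomial $G_0(t,\cdot)$ vanishes at every point that is heavy for $a$. It must be zero, since a nonzero $\mathbb F_q$-component would define a hypersurface containing all these points. Thus, there is a $k<s$ with $G_k\equiv0$ and $G_{k+1}\not\equiv0$.

For at least half of all $t$, the polynomial $G_{k+1}(t,\cdot)$ is nonzero. Because $a$ is bad, at least a fraction $\eta/2$ of the pairs $(t,y)$ have $y$ heavy for $a$ and $G_{k+1}(t,y)\ne0$.

Fix such a pair, and put $f_a(\tau)=P_a(y+\gamma(\tau)-\gamma(t))$. If $Y_i$ is the last variable of $\Gamma_k$, the identity $G_k\equiv0$ gives

$$f_a^{(i)}\,\Gamma_{k+1}\big(f_a,\dots,f_a^{(i-1)}\big)+\tilde\Gamma\big(f_a,\dots,f_a^{(i-1)}\big)\equiv0,\qquad \tilde\Gamma:=\Gamma_k-Y_i\Gamma_{k+1}.$$

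The coefficient of $f_a^{(i)}$ is nonzero at $\tau=t$. Repeated differentiation therefore determines all derivatives of $f_a$ at $t$ from $k$ and $J_yP_a$. Since $q$ is a prime larger than $dR$, these derivatives determine $f_a$. Consequently, $f_a$ belongs to a list of at most $s/\eta$ polynomials that depends on $(\gamma,t,y)$ but not on $a$.

*Counting collisions.* Now choose $v_1,\dots,v_R,y\in E$ and $t\in\mathbb F_q$ uniformly. With probability at least $q^{-R-1}\delta\eta/2$, all $R+1$ vectors lie in $H_a$ and $f_a$ is on the list.

Let $\Psi$ be the probability that all these vectors lie in $H_a\cap H_{a'}$ and $f_a=f_{a'}$. By Cauchy–Schwarz,

$$\Psi\ge\frac\eta s\Big(\frac{q^{-R-1}\delta\eta}2\Big)^2.$$

Given that the vectors lie in $H_a\cap H_{a'}$, the points $y+\gamma(\tau)-\gamma(t)$ at $R+1$ distinct values of $\tau$ are independent and uniform in this subspace. Separating the cases $H_a=H_{a'}$ and $a\sim a'$, we get

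$$\Psi\le\beta q^{-R-1}+q^{-2R-2}\big(\mathbb P(a\sim a')+(d/q)^{R+1}\big).$$

With Lemma 2, the two bounds give $\delta^2\le\eta^{-3}q^{-R+o(1)}$. Since $\eta^5=q^{1-R}$, we conclude that $\delta\le\eta$. □

### 3.3 Step 3: Cancelling the hypersurfaces

For a tuple $v=(v_1,\dots,v_j)$, let $\langle v\rangle$ denote its span. The Schwartz–Zippel bound shows that $\langle v\rangle$ lies in a given hypersurface with probability at most $q^{-j+o(1)}$. We need an expansion of this probability to any fixed order. For related structural results on subspaces of hypersurfaces, see [16].

**Lemma 4** (Expansion) *Let $H$ be a hyperplane of $E$. Let $X\subsetneq H$ be the common zero set of polynomials of degree at most $\Delta$. There are integers $\nu_1,\dots,\nu_C$ such that, for $r\le j\le r+C$ and $v$ uniform in $H^j$,*

$$\Big|\mathbb P(\langle v\rangle\subseteq X)-\sum_{i\in[C]}\nu_iq^{-ij}\Big|\le q^{\kappa_C-Cj}.$$

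*The constant $\kappa_C$ depends only on $C$.*

**Proof** All codimensions are taken in $H$.

*A shrinking procedure.* For each subspace $U\subseteq H$ with $U\not\subseteq X$, fix a defining polynomial of $X$ whose restriction $g_0$ to $U$ is nonzero. Take successive nonzero partial derivatives $g_1,g_2,\dots$, in coordinates of $U$, until a nonzero constant is reached. This is possible because $q>\Delta$ is prime, and it takes at most $\Delta$ steps.

Let $W\subseteq U\cap X$ be a subspace. For some index $i$, the polynomial $g_i$ vanishes on $W$ and $g_{i+1}$ does not. Choose $y\in W$ with $g_{i+1}(y)\ne0$. The differential of $g_i$ at $y$ is a nonzero linear form on $U$ that vanishes on $W$. Replace $U$ by its kernel.

Start from $U=H$, and repeat until $U\subseteq X$ or $U$ has codimension $C+1$. The result contains $W$ and is determined by the chosen pairs $(i,y)$. At each step, the forbidden points $y\in W$ are the zeros of a nonzero polynomial of degree at most $\Delta$.

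*There are few large subspaces.* Let $\mathcal L$ be the family of maximal subspaces contained in $X$ that have codimension at most $C$. For $W\in\mathcal L$, the procedure returns $W$ itself within $C$ steps. At least half of the tuples in $W^C$ can serve as its sequence of points, and these make up a fraction at least $q^{-C^2}/2$ of $H^C$. Each tuple produces at most $\Delta^C$ results. Hence,

$$|\mathcal L|\le2\Delta^Cq^{C^2}\le q^{C^2+1}.$$

*They contain almost every span.* Suppose that $W=\langle v\rangle\subseteq X$ lies in no member of $\mathcal L$. Then the procedure reaches codimension $C+1$. A nonzero polynomial of degree at most $\Delta$ cannot vanish on all of $\{0,\dots,\Delta\}^j$. So each point $y$ can be chosen as a combination of $v_1,\dots,v_j$ with coefficients in this grid.

There are $q^{o(1)}$ choices of coefficients and indices. Fix one, and condition on the values of the $C+1$ combinations, which determine the final subspace $U$. After an invertible linear change of the tuple $v$, at least $j-C-1$ independent uniform vectors remain, and all must lie in $U$. This case therefore has total probability at most $q^{1-(C+1)(j-C-1)}$.

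*Inclusion–exclusion.* Let $\mathcal M$ consist of the intersections of one or more members of $\mathcal L$ that have codimension at most $C$. Each is an intersection of at most $C$ members, so $|\mathcal M|\le|\mathcal L|^C$. Define integers $\mu(U)$ recursively by

$$\sum_{U'\in\mathcal M,\ U'\supseteq U}\mu(U')=1,\qquad U\in\mathcal M.$$

Induction on the codimension gives $|\mu(U)|\le(1+|\mathcal M|)^C$. Consider the identity

$$\mathbf 1[\langle v\rangle\subseteq X]=\sum_{U\in\mathcal M}\mu(U)\,\mathbf 1[\langle v\rangle\subseteq U]. \tag{7}$$

Apart from the case bounded above, it can fail only if the members of $\mathcal L$ containing $\langle v\rangle$ intersect in codimension greater than $C$. Then at most $C+1$ of them already do so. This has probability at most $|\mathcal L|^{C+1}q^{-(C+1)j}$.

Thus, (7) fails with probability at most $q^{O_C(1)-Cj}$, and both sides are bounded by $q^{O_C(1)}$. Take expectations, and let $\nu_i$ be the sum of $\mu(U)$ over codimension $i$. Codimension zero does not occur, because $X\ne H$. □

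The main terms of Lemma 4 are annihilated by the coefficients of

$$p(\lambda)=\lambda^r\prod_{i\in[C]}(\lambda-q^{-i})=\sum_{j=r}^{r+C}p_j\lambda^j.$$

Note that $p(1)\ge1/2$ and $\sum_j|p_j|\le2$. Polynomials with roots in geometric progression also appear in the communication lower bounds of [23].

We now define vectors. For $r\le j\le r+C$, take orthonormal vectors $e_{v,\sigma}$, where $v\in E^j$ and $\sigma$ assigns a jet to each point of $\langle v\rangle$. For $X\subseteq E$, put

$$\psi_j(P,X)=q^{-Dj/2}\sum_{v:\ \langle v\rangle\subseteq X}e_{v,\,(J_yP)_{y\in\langle v\rangle}}.$$

Then, for $v$ uniform in $E^j$,

$$\psi_j(P,X)^\top\psi_j(P',X')=\mathbb P\big(\langle v\rangle\subseteq\{y\in X\cap X'\mid J_yP=J_yP'\}\big). \tag{8}$$

For a label $a$ and a set $X\subseteq H_a$, define the block vectors

$$\varphi(a,X)=\big(q^j\psi_j(P_a,X)\big)_{j=r}^{r+C},\qquad\varphi(a)=\varphi(a,H_a),\qquad\zeta(P)=\big(p_j\psi_j(P,E)\big)_{j=r}^{r+C}.$$

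They satisfy $\|\varphi(a,X)\|^2\le\sum_jq^j\le B^2$ and $\|\zeta(P)\|\le2$. Every span $\langle v\rangle$ lies in a hyperplane, so every coordinate in use occurs in some label. Hence, $Tq^{O(1)}$ coordinates suffice.

**Proposition 2** (Cancellation)

*a) If $a$ is a label of $P$, then $\zeta(P)^\top\varphi(a)\ge1/2$.*

*b) For every $P$, every label $a$ and every hypersurface $X$ of $H_a$, we have $|\zeta(P)^\top\varphi(a,X)|\le2B^{1-C}$.*

*c) If the formula is unsatisfiable, every labeling satisfies $\|\mathbb E[\varphi(a)-\varphi(a,X_a)]\|\le B^{-C}$, with $X_a$ as in Lemma 3.*

**Proof** Let $X'=\{y\in X\mid J_yP=J_yP_a\}$. By (8),

$$\zeta(P)^\top\varphi(a,X)=\sum_jp_j\,\mathbb P_{v\in H_a^j}(\langle v\rangle\subseteq X').$$

a) Here $X'=H_a$, so the sum equals $p(1)$.

b) Here Lemma 4 applies to $X'$. Its main terms contribute $\sum_i\nu_ip(q^{-i})=0$. The error is at most $2q^{\kappa_C-Cr}\le2B^{1-C}$.

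c) Let $v$ be uniform in $E^j$. Let $\alpha_j$ be the probability that $\langle v\rangle\subseteq H_a\cap H_{a'}$, that the two labels have the same jets on $\langle v\rangle$, and that $\langle v\rangle\not\subseteq X_a$. The squared norm in question is at most $\sum_jq^{2j}\alpha_j$.

Let $y$ be a combination of $v_1,\dots,v_j$ with a uniformly random nonzero coefficient vector. Then $y$ is uniform in $E$ and independent of $(a,a')$. On the event defining $\alpha_j$, the Schwartz–Zippel bound gives $y\notin X_a$ with conditional probability at least $1/2$. Therefore,

$$\alpha_j\le2\,\mathbb P\big(y\in H_a\cap H_{a'},\ J_yP_a=J_yP_{a'},\ y\notin X_a\big).$$

Points that are not heavy for $a$ contribute at most $\eta$ to this probability, by definition. Heavy points contribute at most $2\eta$, by Lemma 3. Thus, the squared norm is at most $6\eta B^4\le B^{-2C}$. □

### 3.4 Step 4: The robust constraint

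We use two standard facts about a matrix $\Pi$ with $L$ rows and independent uniform entries $\pm L^{-1/2}$; see [25]. Below, $c_0$ and $c_1$ are positive absolute constants.

First, for fixed vectors $u,u'$, each of the inequalities

$$|(\Pi u)^\top\Pi u'-u^\top u'|\le\frac{q\|u\|\|u'\|}{\sqrt L},\qquad|(\Pi u)_\ell|\le\frac{q\|u\|}{\sqrt L} \tag{9}$$

fails with probability at most $2e^{-c_0q}$. This follows from the inequalities of Bernstein and Hoeffding.

Second, for a finite set $\mathcal T$ and a standard Gaussian vector $g$, Chevet's inequality gives

$$\mathbb E\max_{u\in\mathcal T}\|\Pi u\|\le c_1\Big(\max_{u\in\mathcal T}\|u\|+L^{-1/2}\,\mathbb E\max_{u\in\mathcal T}g^\top u\Big). \tag{10}$$

**Proof of Theorem 2** Put $L=B^{2C}$, and draw $\Pi$. The instance maximizes

$$\sum_\omega\max_{a\in I_\omega}\ \pi_\omega\,z^\top\Pi\varphi(a)$$

over the set

$$\mathcal Z=\big\{z\ \big|\ \|z\|_\infty\le1,\ \ |z^\top\Pi\varphi(a,X)|\le2B\ \text{ for all labels }a\text{ and hypersurfaces }X\subset H_a\big\}.$$

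This has the form (5). The data are rational because $D$ is even.

*Satisfiable formulas.* Let $P$ pass all tests, and put $z=\frac{\sqrt L}{2q}\Pi\zeta(P)$. Since $\ln T=q^{o(1)}$, with probability $1-o(1)$ the bounds (9) hold for $u=\zeta(P)$, all coordinates $\ell$, and all the vectors $u'=\varphi(a)$ and $u'=\varphi(a,X)$ above.

Then $\|z\|_\infty\le1$. Proposition 2b) gives $|z^\top\Pi\varphi(a,X)|\le B/q+B\le2B$, so $z\in\mathcal Z$. Each $I_\omega$ contains a label of $P$. By Proposition 2a),

$$\mathrm{OPT}\ge\frac{\sqrt L}{4q}-B\ge\frac{\sqrt L}{5q}.$$

*Unsatisfiable formulas.* Let $\mathcal T$ be the set of vectors $\mathbb E[\varphi(a)-\varphi(a,X_a)]$, one for each labeling. This set does not depend on $\Pi$. By Proposition 2c), its elements have norm at most $B^{-C}$.

The set $\mathcal T$ lies in the convex hull of $T$ vectors of norm at most $B$. Hence, $\mathbb E\max_{u\in\mathcal T}g^\top u\le B\sqrt{2\ln T}$. By (10) and Markov's inequality, with probability $1-o(1)$,

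$$\|\Pi u\|\le qB/\sqrt L,\qquad\forall u\in\mathcal T.$$

Take any $z\in\mathcal Z$, and choose a labeling that attains all the maxima in the objective. Let $u\in\mathcal T$ be its vector. Since $\|z\|\le\sqrt L$, the objective at $z$ equals

$$\mathbb E\big[z^\top\Pi\varphi(a,X_a)\big]+z^\top\Pi u\le2B+qB\le2qB.$$

*Gap and size.* Because $r\ge4$, the ratio between the two bounds is

$$\frac{\sqrt L}{10q^2B}\ge\frac{\sqrt L}{B^2}=L^{1/2-1/C}>L^{1/2-\epsilon}.$$

By (6), the instance can be constructed in time $\exp(O(M^{1-1/(2D)}))=2^{o(n)}$. Since $\ln L=\Theta(M^{1/(2D^2)})$, its encoding length is at most $\exp((\ln L)^{2D^2})$. A polynomial-time $L^{1/2-\epsilon}$-approximation would therefore decide satisfiability in randomized time $2^{o(n)}$, contradicting Assumption 3. □

**Remark 1** The size of the hard instances is quasi-polynomial in $L$. Theorem 2 thus excludes every guarantee of the form $L^{1/2-\epsilon}(\ln\text{size})^{O(1)}$. It does not exclude a smaller exponent on instances whose size is a fixed polynomial in $L$.

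## 4 Case when the uncertainty set is a box

For a box, Theorem 1 applies with $K=L$. The cancellation of Sect. 3.3 needs side constraints, but Lemma 3 alone still gives a polynomial lower bound.

**Theorem 3** (Box Uncertainty) *Let Assumption 3 hold. There is a constant $c$ such that, for every $\epsilon\in(0,1/3)$, no randomized polynomial-time algorithm approximates*

$$\max_{\|z\|_\infty\le1}\ \sum_k\max_{i\in I_k}a_i^\top z$$

*within a factor $L^{1/3-\epsilon}$ on all rational instances of encoding length at most $\exp((\ln L)^c)$.*

**Proof** Use the labels of Sect. 3 with $C=3$, and put $L=q^3$. Independently for each $\ell\in[L]$, draw a uniform point $y_\ell\in E$ and independent random signs $\chi_\ell(\sigma)$ for the jets $\sigma$ of labels at $y_\ell$. Define

$$\phi(a)_\ell=q\,\mathbf 1[y_\ell\in H_a]\,\chi_\ell(J_{y_\ell}P_a).$$

We maximize $\sum_\omega\max_{a\in I_\omega}\pi_\omega z^\top\phi(a)$ over the box. The optimal value is the maximum of $\|u\|_1$ over all labelings, where $u=\sum_\omega\pi_\omega\phi(a_\omega)$.

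If the formula is satisfiable, use the labels of a polynomial that passes all tests. The variables $|u_\ell|$ are then independent, lie in $[0,q]$, and have mean one. By Chebyshev's inequality, the optimal value is at least $q^3/2$ with probability $1-o(1)$.

Suppose that the formula is unsatisfiable, and fix a labeling. By Lemma 3, the heavy jets contribute at most $\Delta/q+2\eta$ to $\mathbb E|u_\ell|$. Averaging over the signs, the remaining jets contribute at most $q\sqrt\eta$. Hence, $\mathbb E\|u\|_1\le q^{2+o(1)}$, uniformly over labelings.

Let $\varepsilon_\ell$ be independent random signs. Symmetrization and the contraction principle [9] give

$$\mathbb E\max_u\big(\|u\|_1-\mathbb E\|u\|_1\big)\le2\,\mathbb E\max_u\sum_\ell\varepsilon_\ell u_\ell\le2\,\mathbb E\max_a\sum_\ell\varepsilon_\ell\phi(a)_\ell.$$

For a fixed label, the terms of the last sum are independent and centered, have variance $q$, and are bounded by $q$. By Bernstein's inequality, the last expectation is

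$$O\big(\sqrt{qL\ln T}+q\ln T\big)=q^{2+o(1)}.$$

By Markov's inequality, the optimal value is at most $q^{2+o(1)}$ with probability $1-o(1)$. The gap is $L^{1/3-o(1)}$, and the size is bounded as in Theorem 2. □

Theorem 3 also applies to the zonotope containment problem of [10], with a cube as the inner body and an explicit linear formulation, instead of an oracle, for the outer body.

## 5 Conclusion

For polyhedral convex constraints and intersections of centered ellipsoids, the RPT approximation is $\sqrt L$-tight up to logarithmic factors, and so are affine decision rules. Under the randomized Exponential Time Hypothesis, no polynomial-time method has a better exponent on instances of quasi-polynomial size. Stronger relaxations may still help on particular instances or uncertainty sets, but they cannot lower the worst-case exponent over this class.

Two questions remain open. The first is the optimal exponent for a box without side constraints, which our results place between $1/3$ and $1/2$. The second is whether the barrier persists for instances of size polynomial in $L$.

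## A Proofs of the auxiliary lemmas

### A.1 Proof of Lemma 1

Place the $3n$ occurrences of variables in the first of the positions $0,\dots,M-1$. Do so once grouped by variable and once grouped by clause.

By Stone [24], any permutation of $M$ items is a product of $k_0=O(\ln^2M)$ efficiently computable permutations, each of which moves position $i$ to $2i$ or $2i+1$ modulo $M$. Use such steps to pass from the first ordering to the second.

Introduce univariate polynomials $g_0,\dots,g_{k_0}$ over $\mathbb F_q$, and impose the following conditions.

- $g_0(i)^2=g_0(i)$ at every position $i$.
- $g_0(i)=g_0(i+1)$ when both positions initially hold the same variable.
- $g_k(\alpha(i))=g_{k-1}(i)$ when step $k$ moves $i$ to $\alpha(i)$. Here $\alpha(t)$ is one of $2t$, $2t+1$, $2t-M$ and $2t+1-M$.
- $\prod_{l=0}^2(g_{k_0}(i+l)-b_l)=0$ when a clause occupies the final positions $i,i+1,i+2$, where $b_l\in\{0,1\}$ is the value that satisfies its $l$-th literal.

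These conditions have a solution if and only if the formula is satisfiable.

They fall into $O(k_0)$ types. Type $e$ states that an expression $\Phi_e(t)$ vanishes on a set $S_e$ of positions. This expression has degree at most three in the values of the $g_k$ at $t$, $t+1$, $t+2$ and the four points $\alpha(t)$. For each type, add an unknown polynomial $\tilde g_e$ and require

$$\Phi_e(t)=\tilde g_e(t)\prod_{i\in S_e}(t-i). \tag{11}$$

A satisfying assignment gives, by interpolation, a solution of degree at most $3M$. Any solution, of any degree, gives a satisfying assignment.

Treat all the unknown polynomials as the components of one $\mathbb K$-valued polynomial. Represent this polynomial as

$$P\big(t,t^{d_0},\dots,t^{d_0^{D-1}}\big).$$

Test $t$ checks all the identities (11) at $t$, and it reads $P$ at seven points.

Since $d_0^D>3M$, expanding exponents in base $d_0$ represents every solution of degree at most $3M$ by a $P$ of degree at most $d$. This proves a). Conversely, every $P$ of degree at most $d$ represents polynomials of degree $O(M)$. If the formula is unsatisfiable, one of the identities fails as a polynomial identity, so it holds at only $O(M)$ points. This proves b). □

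### A.2 Proof of Lemma 2

Say that a label $a$ *matches* $P$ if $P_a=P$ on $H_a$. If the label of a question matches $P$, then $P$ passes its $R$ tests. By Lemma 1b), every $P$ satisfies

$$\mathbb P(a\text{ matches }P)\le(O(M)/q)^R=q^{-R+o(1)}. \tag{12}$$

*Gluing.* Suppose that labels $a_1,\dots,a_{d+2}$ are pairwise related by $\sim$. Suppose also that any three of the linear forms $\ell_i$ defining their hyperplanes $H_i$ are independent. We claim that all these labels match one polynomial $P$.

Indeed, let $P$ match the first $k-1$ labels. Then $P_{a_k}-P$ vanishes on $k-1$ distinct hyperplanes of $H_k$. On $H_k$, it therefore equals $\ell_1\cdots\ell_{k-1}G$, where $\deg G\le d-k+1$ or $G=0$. Extend $G$ to $E$ without increasing its degree, and add this product to $P$. The result matches the first $k$ labels, which proves the claim by induction.

Moreover, $P$ is determined by $a_1,\dots,a_{d+1}$, because a nonzero polynomial of degree at most $d$ cannot vanish on $d+1$ distinct hyperplanes.

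*Near-transitivity.* For independent random labels, we have

$$\mathbb P(a_0\sim a_1,\ a_0\sim a_2,\ a_1\not\sim a_2)\le\beta+d(q^2+q+1)\beta\le q^3\beta. \tag{13}$$

The first term covers the case $H_1=H_2$. Otherwise, $P_{a_1}-P_{a_2}$ is nonzero on $H_1\cap H_2$ and vanishes on $H_0\cap H_1\cap H_2$. There are at most $d$ possibilities for the latter subspace, and each lies in $q^2+q+1$ hyperplanes of $E$.

*Conclusion.* Put $\theta=\mathbb P(a\sim a')$. We may assume that $\theta\ge q^{-R}$. The labels $a_0$ with $\mathbb P(a'\sim a_0)\ge\theta/2$ have total probability at least $\theta/2$. For one of them, the event in (13) has conditional probability at most $2q^3\beta/\theta$.

Fix this $a_0$, and draw $a_1,\dots,a_{d+2}$ independently, conditioned on $a_i\sim a_0$. A given pair is unrelated with probability at most $8q^3\beta/\theta^3\le8q^{-6}$. A given triple of forms is dependent with probability at most $2(q+2)\beta/\theta$.

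Since $d=q^{o(1)}$, the gluing conditions hold with probability at least $1/2$. Fix $a_1,\dots,a_{d+1}$ so that the conditional probability is still at least $1/2$. The polynomial they determine is matched by a random label with probability at least $\theta/4$. The result now follows from (12). □
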